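\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm,bm,cite}

\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\Om}{\bm\Omega}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Ascent Limits for Generalized Fisher Scoring in Landmark-Based Pose Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khan and Chirikjian introduced a \textit{generalized Fisher scoring} algorithm for maximum likelihood estimation on homogeneous spaces, observed in simulations that it needs no step-size, and left its convergence open. We study how far this observation extends for their test problem, the estimation of a pose from landmarks measured in isotropic Gaussian noise, which we pose on $SE(d)$. We find the largest constant step-size for which the likelihood never decreases, uniformly over landmark geometries. It is given exactly in terms of the Lebesgue constants of Chebyshev interpolation. For noise-free data it is asymptotic to $\pi^2/(2\log d)$, and the unit step qualifies if and only if $d\le 9$. Below this threshold, the algorithm converges to a maximum likelihood estimate from almost every initial pose. For every step-size and every $K$, we also construct a noise-free problem, of sufficiently large dimension, in which the position error grows geometrically for $K$ consecutive iterations, and we find the exact worst-case rate. Both obstructions come from the exponential map. With the Cayley transform in its place, the ascent threshold is independent of the dimension and is the largest that any retraction can achieve.
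\end{abstract}

\begin{IEEEkeywords}
Fisher scoring, Lie groups, pose estimation, lower bounds
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{aximum} likelihood estimates (MLEs) are usually computed by iteration. A standard choice is \textit{Fisher scoring}, which multiplies the gradient of the log-likelihood by the inverse of the Fisher Information Matrix (FIM) \cite{osborne}. Since the FIM supplies the scale of the problem, one hopes to run this iteration without any tuning. For additive Gaussian noise it is the undamped Gauss--Newton method, which is used throughout robotics and computer vision to estimate rotations and poses.

Khan and Chirikjian \cite{khan} developed the Fisher--Rao theory of homogeneous spaces and used it to define a \textit{generalized Fisher scoring} algorithm, which applies each correction through the exponential map of the group. They emphasized that no step-size is needed, supported this by simulations in which a robot estimates its pose from landmarks, and proposed a convergence analysis as future work. The landmark problem is a favorable test. Its likelihood has no spurious local maxima, and its MLE can even be found by a singular value decomposition \cite{umeyama}. An obstruction that appears here therefore limits any general theory of the algorithm.

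The local convergence of Gauss--Newton methods on manifolds is classical \cite{absil}. The global results that we know for this problem concern other algorithms. Yang, Doran, and Slotine \cite{yang} analyze a damped mechanical system in continuous time. Alimisis and Vandereycken \cite{alimisis} obtain rates for Riemannian gradient descent on the orthogonal Procrustes problem, with a step-size that depends on the initial distance to the optimum. Barfoot, Forbes, and D'Eleuterio \cite{barfoot} compare parameterizations of $SE(3)$ and propose a point-cloud alignment algorithm based on the Cayley transform, so the idea of using that transform is not ours. We are not aware of an earlier global guarantee for undamped scoring in this model, or of a sharp restriction on its step-size.

For the landmark model on $SE(d)$ with isotropic Gaussian noise, and for constant step-sizes, we prove the following:
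\begin{enumerate}
\item We compute the exact range of step-sizes for which scoring is an ascent method for every landmark geometry (Theorem~\ref{thm:threshold}). For noise-free data, the unit step lies in this range if and only if $d\le9$, and the range shrinks like $1/\log d$.
\item No positive step-size is safe in all dimensions. If $d$ is allowed to grow, the error in a noise-free problem can increase geometrically for any prescribed number of iterations. We find the exact worst-case rate, which is about $1.26$ for the unit step (Theorem~\ref{thm:growth}).
\item Below the ascent threshold, scoring converges to an MLE from almost every initial pose (Theorem~\ref{thm:conv}). This justifies the unit step of \cite{khan} on $SE(3)$ whenever the least-squares affine map from the landmarks to the measurements stretches lengths by less than $\pi/2$.
\item Replacing the exponential by the Cayley transform removes the dependence on $d$, and no retraction has a larger ascent threshold (Theorem~\ref{thm:cayley}).
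\end{enumerate}
The logarithm enters through \textit{triangular truncation} of matrices. Its growth is well known, and closely related sharp constants were studied by Kahan \cite{kahan}, Pokrzywa \cite{pokrzywa}, and Mathias \cite{mathias}; see Remark~\ref{rem:mathias}.

\subsubsection*{Organization of the Article}
Section~\ref{sec:prelim} formulates the problem and computes the effect of one iteration. Section~\ref{sec:limits} gives the two obstructions, and Section~\ref{sec:conv} gives the convergence theorems. Section~\ref{sec:app} applies them to the examples of \cite{khan}, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Matrix rows and columns are numbered from $0$. For skew-symmetric $\Om$, we set $|\Om|\coloneqq(-\Om^2)^{1/2}$. Elements of $SE(d)$ and $\mathfrak{se}(d)$ are written as $(\mf R,\mf p)$ and $(\Om,\mf v)$, and are identified with the usual $(d+1)\times(d+1)$ matrices. The imaginary unit is $\ii$.

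\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}
Let $d\ge2$ and let $\mf a_1,\dots,\mf a_N\in\mathbb R^d$ be known landmarks. We place the origin at their centroid. They span a subspace $W$ of dimension $r\ge1$, with orthogonal projector $\mf P$. Define
\begin{align*}
\mf M\coloneqq\sum_i\mf a_i\mf a_i^\top,\qquad q\coloneqq\min(r,d-1).
\end{align*}
Every positive semidefinite $\mf M$ of rank $r$ arises from $r+1$ landmarks, namely from a linear image of a regular simplex.

A robot with pose $g=(\mf R,\mf p)$ makes $m$ independent measurements of each $\mf R^\top(\mf a_i-\mf p)$ in standard Gaussian noise. Let $\mf x_i$ be their average. After dividing by $m$ and dropping a constant, the log-likelihood is
\begin{align}
\ell(g)=-\frac12\sum_i\|\mf R\mf x_i+\mf p-\mf a_i\|^2.
\end{align}
It is invariant under left multiplication by the subgroup $H$ that fixes all the landmarks. The parameter space is thus $H\backslash SE(d)$, as in \cite{khan}. We use the $\Ad_H$-invariant complement
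\begin{align*}
\mathfrak m&\coloneqq\{(\Om,\mf v)\,|\,\Om\in\mathfrak m_0,\ \mf v\in\mathbb R^d\},\\
\mathfrak m_0&\coloneqq\{\Om\in\mathfrak{so}(d)\,|\,(\mf I-\mf P)\Om(\mf I-\mf P)=\mf 0\}.
\end{align*}
If $r\ge d-1$, then $H$ is trivial and $\mathfrak m=\mathfrak{se}(d)$.

Our conditions on the data involve only the matrix
\begin{align}
\mf L\coloneqq\Big(\sum_i\mf x_i\mf a_i^\top\Big)\mf M^\dagger ,
\end{align}
where $\dagger$ denotes the pseudoinverse. This is the linear part of the least-squares affine map from the landmarks to the measurements. We call $\|\mf L\|$ the \textit{stretch} of the data. Noise-free data have stretch $1$.

Let $\bar{\mf x}$ be the mean of the $\mf x_i$. At a pose $g$, put $\mf Q\coloneqq\mf R\mf L$ and $\mf c\coloneqq\mf R\bar{\mf x}+\mf p$. Then
\begin{align}
\ell(g)=J(\mf R)-\tfrac N2\|\mf c\|^2+\text{const},\quad J(\mf R)\coloneqq\tr(\mf Q\mf M).\label{eq:split}
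\end{align}

\subsection{The Scoring Step}
For $X=(\Om,\mf v)$, the derivative of $\ell$ along $\exp(tX)g$ and the Fisher information (divided by $m$) are
\begin{align*}
X^R\ell(g)&=\sum_i(\Om\mf a_i+\mf v)^\top(\mf a_i-\mf p-\mf R\mf x_i),\\
F(X,X)&=\sum_i\|\Om\mf a_i+\mf v\|^2=\tr(\Om\mf M\Om^\top)+N\|\mf v\|^2 .
\end{align*}
The form $F$ is positive definite on $\mathfrak m$. The scoring direction is the maximizer of $X^R\ell-\frac12F(X,X)$ over $\mathfrak m$. By the normal equations it equals $-(\Om,\mf c)$, where $\Om$ is the unique element of $\mathfrak m_0$ for which
\begin{align}
\mf T\coloneqq(\mf Q-\Om)\mf M\ \text{ is symmetric.}\label{eq:normal}
\end{align}
From now on, $\Om$ denotes this solution. With a step-size $\alpha>0$, one iteration sends $g$ to
\begin{align}
g^+=\exp\big(-\alpha(\Om,\mf c)\big)\,g.\label{eq:iter}
\end{align}
The algorithm of \cite{khan} is the case $\alpha=1$. We also consider the \textit{Cayley update}, in which $\exp$ is replaced by $\cay(X)\coloneqq(\mf I-X/2)^{-1}(\mf I+X/2)$. For given landmarks and data, we say that an iteration \textit{ascends} if $\ell(g^+)\ge\ell(g)$ for every $g\in SE(d)$.

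Let $\psi=\alpha\varphi$ for the exponential update and $\psi=2\arctan(\alpha\varphi/2)$ for the Cayley update. Define
\begin{align}
\kappa_\mu(\varphi)\coloneqq\frac{\varphi\sin\psi-\mu(1-\cos\psi)}{\varphi^2},
\end{align}
extended continuously by $\kappa_\mu(0)=\alpha(1-\alpha\mu/2)$.

\begin{lemma}[Effect of One Iteration]\label{lem:gain}
At every pose there are a basis $\mf v_1,\dots,\mf v_r$ of $W$ and real numbers $\mu_j$ with
\begin{align}
\mf M=\sum_j\mf v_j\mf v_j^\top,\qquad \mf Q\mf v_j=\mu_j\mf v_j+\Om\mf v_j.\label{eq:virtual}
\end{align}
For either update,
\begin{align}
J(\mf R^+)-J(\mf R)&=\sum_j(\Om\mf v_j)^\top\kappa_{\mu_j}(|\Om|)\,\Om\mf v_j,\label{eq:gainR}\\
\|\mf c\|^2-\|\mf c^+\|^2&=2\,\mf c^\top\kappa_1(|\Om|)\,\mf c.\label{eq:gainc}
\end{align}
\end{lemma}
\begin{proof}
The symmetric matrix $\mf T$ vanishes on $W^\perp$, and $\mf M$ is positive definite on $W$. Diagonalizing them simultaneously on $W$ gives $\mf M=\sum_j\mf v_j\mf v_j^\top$ and $\mf T=\sum_j\mu_j\mf v_j\mf v_j^\top$, with $\mf v_j^\top\mf M^\dagger\mf v_l=\delta_{jl}$. Hence $(\mf Q-\Om)\mf v_j=\mf T\mf M^\dagger\mf v_j=\mu_j\mf v_j$.

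Let $f$ stand for $\exp$ or $\cay$, so that $f(-\ii\alpha\varphi)=e^{-\ii\psi}$. Since $\mf Q^+=f(-\alpha\Om)\mf Q$, the left side of (\ref{eq:gainR}) is
\begin{align*}
\sum_j\mf v_j^\top\big(f(-\alpha\Om)-\mf I\big)(\mu_j\mf I+\Om)\mf v_j .
\end{align*}
On the $\ii\varphi$-eigenspace of $\Om$, the symmetric part of the $j$-th matrix acts as $\re[(e^{-\ii\psi}-1)(\mu_j+\ii\varphi)]=\varphi^2\kappa_{\mu_j}(\varphi)$. This gives (\ref{eq:gainR}).

Similarly, $\mf c^+=\mf D(\Om)\mf c$, where $\mf D(\Om)$ acts on that eigenspace as $e^{-\ii\psi}+(e^{-\ii\psi}-1)/(\ii\varphi)$. The squared modulus of this number is $1-2\kappa_1(\varphi)$, which gives (\ref{eq:gainc}).
\end{proof}

\section{Limits of the Exponential Update}\label{sec:limits}
Throughout this section, $\psi=\alpha\varphi$.

\subsection{The Size of the Scoring Step}
For a square matrix $\mf A$, let $\T(\mf A)$ be the skew-Hermitian matrix such that $\mf A-\T(\mf A)$ is upper triangular with real diagonal. If $\mf A$ is real, then $\T(\mf A)$ is the skew-symmetric matrix that agrees with $\mf A$ below the diagonal. Define $\Lambda_0\coloneqq0$ and
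\begin{align}
\Lambda_q\coloneqq\frac1q\sum_{\nu=1}^q\cot\frac{(2\nu-1)\pi}{4q}.
\end{align}
This is the Lebesgue constant for interpolation at $q$ Chebyshev nodes. It increases with $q$ and equals $\frac2\pi\log q+O(1)$ \cite{rivlin}.

\begin{lemma}[Norm of $\T$]\label{lem:tri}
Let $q\ge0$, and let $\mf A$ be a real square matrix whose entries below the diagonal vanish outside its first $q$ columns. Then $\|\T(\mf A)\|\le\Lambda_q\|\mf A\|$. Moreover, $\|\T(\mf O)\|$ takes every value in $[0,\Lambda_q]$ as $\mf O$ ranges over $SO(q+1)$.
\end{lemma}
\begin{proof}
The case $q=0$ is trivial. For $q\ge1$, put $\xi_\nu=(2\nu-1)\pi/(2q)$ and $\omega_\nu=q^{-1}\cot(\xi_\nu/2)>0$, so that $\sum_\nu\omega_\nu=\Lambda_q$. For $k\ge1$,
\begin{align*}
\cot(\xi/2)\sin k\xi=1+2\sum_{l=1}^{k-1}\cos l\xi+\cos k\xi ,
\end{align*}
and $\sum_\nu\cos l\xi_\nu=0$ for $0<l<2q$. Hence $\sum_\nu\omega_\nu\sin k\xi_\nu$ is the sign of $k$ for $|k|<2q$, and it is $0$ for $k=2q$. For $a,b\in\{0,\dots,q\}$, the product-to-sum formula now gives
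\begin{align*}
\sum_\nu\omega_\nu\sin a\xi_\nu\cos b\xi_\nu=
\begin{cases}1,&a>b,\\0,&a<b\ \text{ or }\ a=b=q.\end{cases}
\end{align*}
Let $\mf S_\nu$ and $\mf C_\nu$ be the diagonal matrices whose $l$-th entries are the sine and cosine of $\min(l,q)\xi_\nu$. Comparing entries,
\begin{align}
\T(\mf A)=\sum_\nu\omega_\nu\big(\mf S_\nu\mf A\mf C_\nu-\mf C_\nu\mf A^\top\mf S_\nu\big).\label{eq:rep}
\end{align}
The matrix in parentheses is
\begin{align*}
\begin{bmatrix}\mf S_\nu&\mf C_\nu\end{bmatrix}
\begin{bmatrix}\mf A&\mf 0\\\mf 0&-\mf A^\top\end{bmatrix}
\begin{bmatrix}\mf C_\nu\\\mf S_\nu\end{bmatrix}.
\end{align*}
Its norm is at most $\|\mf A\|$, which proves the inequality.

To attain it, let $\mf z=q^{-1/2}(1,\sqrt2,\dots,\sqrt2,1)^\top\in\mathbb R^{q+1}$. Its entries satisfy $\sum_a z_a^2=2$ and
\begin{align*}
\sum_{a=0}^q z_a^2\cos(l\pi a/q)=0\qquad(0<l<2q).
\end{align*}
It follows that $\{\mf C_\nu\mf z\}_{\nu=1}^q$ and $\{\mf S_\nu\mf z\}_{\nu=1}^q$ are both orthonormal families. Write $\mf z=\mf z_0+\mf z_1$, where $\mf z_0$ and $\mf z_1$ are supported on the even and odd indices. The case $l=q$ shows that both are unit vectors. For $\nu'=q+1-\nu$ we have $\xi_{\nu'}=\pi-\xi_\nu$, so
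\begin{align*}
\mf C_{\nu'}\mf z=\mf C_\nu(\mf z_0-\mf z_1),\qquad \mf S_{\nu'}\mf z=-\mf S_\nu(\mf z_0-\mf z_1).
\end{align*}
Choose an orthogonal $\mf O$ with $\mf O\mf C_\nu\mf z=-\mf S_{\nu'}\mf z$ for all $\nu$. One direction remains free, so we can take $\det\mf O=1$. Adding and subtracting the relations for $\nu$ and $\nu'$ gives $\mf O\mf C_\nu\mf z_0=-\mf S_\nu\mf z_1$ and $\mf O\mf C_\nu\mf z_1=\mf S_\nu\mf z_0$. By (\ref{eq:rep}),
\begin{align*}
\mf z_0^\top\T(\mf O)\mf z_1=\sum_\nu\omega_\nu\big(\|\mf S_\nu\mf z_0\|^2+\|\mf S_\nu\mf z_1\|^2\big)=\Lambda_q .
\end{align*}
The intermediate values occur because $\T(\mf I)=\mf 0$ and $SO(q+1)$ is connected.
\end{proof}

\begin{remark}[Relationship to Earlier Norm Bounds]\label{rem:mathias}
Mathias \cite{mathias} showed that entrywise multiplication by the $n\times n$ matrix $[\operatorname{sgn}(j-l)]$ has norm $\frac1n\sum_{\nu=1}^n|\cot\frac{(2\nu-1)\pi}{2n}|$; see also \cite{kahan,pokrzywa}. For $n=2q$ this is $\Lambda_q$. Formula (\ref{eq:rep}) is a sine--cosine version of the Fourier expansion behind that result.
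\end{remark}

\begin{lemma}[Bounds on the Step]\label{lem:size}
If $\|\mf L\|\le\rho$, then at every pose $\|\Om\|\le\rho\Lambda_q$, and for every $j$,
\begin{align}
|\mu_j|\le\rho,\qquad\mu_j^2+\|\Om\|^2\le\rho^2(1+\Lambda_{q-1}^2).\label{eq:region}
\end{align}
\end{lemma}
\begin{proof}
Apply Gram--Schmidt to $\mf v_1,\dots,\mf v_r$, taking $\mf v_j$ first, and extend the result to an orthonormal basis $\mf b_0,\dots,\mf b_{d-1}$. In this basis, the first $r$ columns of $\mf Q-\Om$ vanish below the diagonal by (\ref{eq:virtual}). The remaining columns of $\mf Q$ vanish, as does the $W^\perp$ block of $\Om$. Hence $\Om=\T(\mf Q)$ in this basis, and Lemma~\ref{lem:tri} gives $\|\Om\|\le\rho\Lambda_q$.

Delete row and column $0$ of $\Om$ to obtain $\Om'$. The same lemma gives $\|\Om'\|\le\rho\Lambda_{q-1}$. The top eigenspace of $|\Om|$ has dimension at least two, so it contains a unit vector $\mf y\perp\mf b_0$. Therefore,
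\begin{align*}
\|\Om\|^2=\|\Om\mf y\|^2\le\|\Om'\|^2+\|\Om\mf b_0\|^2.
\end{align*}
Since $\mu_j^2+\|\Om\mf b_0\|^2=\|\mf Q\mf b_0\|^2\le\rho^2$, we obtain (\ref{eq:region}).
\end{proof}

\subsection{The Exact Ascent Threshold}
Let $\tau(t)\coloneqq2\arctan(t)/t$, with $\tau(0)\coloneqq2$. This function decreases on $[0,\infty)$.

\begin{theorem}[Ascent Threshold]\label{thm:threshold}
Fix $d\ge2$, $1\le r\le d$, and $\rho>0$, and let $q=\min(r,d-1)$. The iteration (\ref{eq:iter}) ascends for all landmark sets of affine dimension $r$ and all data with $\|\mf L\|\le\rho$ if and only if
\begin{align}
\alpha\le\alpha_*(q,\rho)\coloneqq\min\left\{\frac{\tau(\Lambda_{q-1})}{\rho},\ \tau(\rho\Lambda_q)\right\}.\label{eq:threshold}
\end{align}
For every larger $\alpha$, ascent fails for some set of $r+1$ landmarks with the data $\mf x_i=\rho\,\mf a_i$.
\end{theorem}
\begin{proof}
For $\varphi>0$, write $\mu+\ii\varphi=se^{\ii\beta}$ with $s>0$ and $0<\beta<\pi$. Then
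\begin{align}
\varphi^2\kappa_\mu(\varphi)=2s\,\sin(\alpha\varphi/2)\,\sin(\beta-\alpha\varphi/2).\label{eq:polar}
\end{align}
Thus $\kappa_\mu(\varphi)\ge0$ if $\alpha\le2\beta/\varphi$, and $\kappa_\mu(\varphi)>0$ if $\alpha<2\beta/\varphi$.

\textit{Sufficiency.} Put $\beta_0=\arctan\Lambda_{q-1}$, and let $\varphi>0$ be an eigenvalue of $|\Om|$. For $\mu=\mu_j$, (\ref{eq:region}) gives $\mu\le\rho$ and $s\le\rho/\cos\beta_0$. The function $\beta/\sin\beta$ increases on $(0,\pi)$, while $\beta/\tan\beta$ decreases on $(0,\pi/2)$. Hence,
\begin{align*}
\frac{2\beta}{\varphi}&=\frac{2\beta}{s\sin\beta}\ge\frac{\tau(\Lambda_{q-1})}{\rho}&&\text{if }\beta\ge\beta_0,\\
\frac{2\beta}{\varphi}&=\frac{2\beta}{\mu\tan\beta}\ge\frac{\tau(\Lambda_{q-1})}{\rho}&&\text{if }\beta<\beta_0.
\end{align*}
For $\mu=1$, we have $2\beta/\varphi=\tau(\varphi)\ge\tau(\rho\Lambda_q)$. At $\varphi=0$, condition (\ref{eq:threshold}) gives $\alpha\mu\le2$ in both cases. So $\kappa_{\mu_j}(|\Om|)$ and $\kappa_1(|\Om|)$ are positive semidefinite, and Lemma~\ref{lem:gain} gives ascent.

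\textit{Necessity.} Suppose that $\mu>0$, $\bar\varphi\ge0$, and $\alpha>\tau(\bar\varphi/\mu)/\mu$. Then
\begin{align}
\kappa_\mu(\varphi_0)<0\quad\text{for }\varphi_0\coloneqq\min(\bar\varphi,\pi/\alpha).\label{eq:negative}
\end{align}
Indeed, if $\varphi_0>0$ then $\beta<\alpha\varphi_0/2\le\pi/2$ in (\ref{eq:polar}), and if $\varphi_0=0$ then $\alpha\mu>2$.

Take landmarks with $\mf M=\diag(\lambda_l)$, where $\lambda_l=\epsilon^l$ for $l<r$ and $\lambda_l=0$ otherwise. With $\mf x_i=\rho\mf a_i$, we have $\mf Q=\rho\mf R\mf P$ and $\mf c=\mf p$. Whenever $\lambda_j+\lambda_l>0$, (\ref{eq:normal}) reads
\begin{align}
\Omega_{jl}=\frac{\lambda_lQ_{jl}-\lambda_jQ_{lj}}{\lambda_j+\lambda_l}.\label{eq:entries}
\end{align}
For fixed $\mf R$, it follows that $\Om\to\T(\mf Q)$ as $\epsilon\to0$.

Suppose first that $\alpha>\tau(\rho\Lambda_q)$. Use (\ref{eq:negative}) with $\mu=1$ and $\bar\varphi=\rho\Lambda_q$. Choose $\mf O\in SO(q+1)$ with $\rho\|\T(\mf O)\|=\varphi_0$, and let $\mf R=\diag(\mf O,\mf I)$. For small $\epsilon$, we have $\kappa_1(\|\Om\|)<0$. Let $\mf p$ be a top eigenvector of $|\Om|$. As $\|\mf p\|\to\infty$, (\ref{eq:gainc}) tends to $-\infty$ while (\ref{eq:gainR}) is unchanged. Hence $\ell$ decreases for large $\|\mf p\|$.

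Suppose next that $\alpha>\tau(\Lambda_{q-1})/\rho$. Use (\ref{eq:negative}) with $\mu=\rho$ and $\bar\varphi=\rho\Lambda_{q-1}$. Choose $\mf O\in SO(q)$ with $\rho\|\T(\mf O)\|=\varphi_0$, and let $\mf R_0=\diag(1,\mf O,\mf I)$. There is a unit vector $\mf u$, orthogonal to the first coordinate vector $\mf e_0$, with $|\T(\rho\mf R_0\mf P)|\,\mf u=\varphi_0\mf u$. Put $\mf p=\mf 0$ and
\begin{align*}
\mf R_\delta=\exp\big(\delta(\mf u\mf e_0^\top-\mf e_0\mf u^\top)\big)\mf R_0,\quad\Om_\delta=\T(\rho\mf R_\delta\mf P).
\end{align*}
At this pose, $\Om_\delta\mf e_0=\rho\sin\delta\;\mf u$ and $\mf Q\mf e_0=\rho\cos\delta\;\mf e_0+\Om_\delta\mf e_0$. As $\epsilon\to0$ we have $\mf M\to\mf e_0\mf e_0^\top$, so the change in $\ell$ tends to
\begin{align*}
\mf e_0^\top(e^{-\alpha\Om_\delta}-\mf I)\mf Q\mf e_0=\rho^2\sin^2\!\delta\;\mf u^\top\kappa_{\rho\cos\delta}(|\Om_\delta|)\,\mf u .
\end{align*}
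The last quadratic form tends to $\kappa_\rho(\varphi_0)<0$ as $\delta\to0$. Choosing first $\delta>0$ and then $\epsilon$ small completes the proof.
\end{proof}

\begin{table}[t]
\centering
\caption{The ascent threshold for noise-free data}\label{tab:values}
\begin{tabular}{c|ccccc}
$q$&1&2&3&8&9\\\hline
$\Lambda_q$&1&$\sqrt2$&$5/3$&2.287&2.362\\
$\tau(\Lambda_q)$&1.571&1.351&1.236&1.013&0.991
\end{tabular}
\end{table}

\begin{corollary}[Critical Dimension]\label{cor:nine}
The iteration (\ref{eq:iter}) ascends for all noise-free landmark problems in $\mathbb R^d$ if and only if
\begin{align*}
\alpha\le\tau(\Lambda_{d-1})=\big(1+o(1)\big)\frac{\pi^2}{2\log d}.
\end{align*}
The unit step has this property if and only if $d\le9$. It fails for some set of ten landmarks in $\mathbb R^{10}$.
\end{corollary}
\begin{proof}
For $\rho=1$, the examples in Theorem~\ref{thm:threshold} are noise-free, and $\alpha_*(q,1)=\tau(\Lambda_q)$ decreases with $q$. Table~\ref{tab:values} shows that it crosses $1$ between $q=8$ and $q=9$. The last assertion is the case $r=9$, $d=10$.
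\end{proof}

\subsection{Arbitrarily Long Divergence}
A single bad iteration could be harmless if the next few repaired it. We now show that bad iterations can follow one another for as long as we like, each nearly as bad as possible. Define
\begin{align}
\gamma_\alpha\coloneqq\max_{\varphi}\sqrt{1-2\kappa_1(\varphi)}\ \ge\ \sqrt{1+4\alpha^2/\pi^2}\ >\ 1 .
\end{align}
The inequality comes from $\varphi=\pi/\alpha$, and the maximum exists because $\kappa_1(\varphi)\to0$ at infinity. For the unit step, $\gamma_1\approx1.26$.

\begin{theorem}[Worst-Case Error Growth]\label{thm:growth}
Fix $\alpha>0$. Consider noise-free data whose true pose is the identity, so that the translation $\mf p_k$ of the $k$-th iterate $g_k$ of (\ref{eq:iter}) is its position error.
\begin{enumerate}
\item In every such problem, $\|\mf p_{k+1}\|\le\gamma_\alpha\|\mf p_k\|$ for all $k$.
\item For every $K\ge1$ and $1<\gamma<\gamma_\alpha$, there are a dimension $d$, a landmark set in $\mathbb R^d$, and a nonempty open set of initial poses for which
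\begin{align*}
\|\mf p_{k+1}\|>\gamma\|\mf p_k\|\quad\text{and}\quad|\ell(g_{k+1})|>\gamma^2|\ell(g_k)|
\end{align*}
for all $0\le k<K$.
\end{enumerate}
In particular, the supremum of $\|\mf p_K\|/\|\mf p_0\|$ over all dimensions, landmark sets, and initial poses with $\mf p_0\ne\mf 0$ is exactly $\gamma_\alpha^K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

Thus, however small the step-size, there is no bound of the form $\sup_k|\ell(g_k)|\le C|\ell(g_0)|$ with $C$ independent of the problem.

\section{Global Convergence}\label{sec:conv}
\subsection{Convergence Below the Threshold}
We say that an iteration \textit{converges almost globally} if it converges to a critical point of $\ell$ from every initial pose, and the limit is an MLE unless the initial rotation lies in a fixed set of Haar measure zero.

\begin{lemma}\label{lem:conv}
Fix the landmarks, the data, and either update. Suppose that, for some $\sigma>0$, the eigenvalues of $\kappa_1(|\Om|)$ and of every $\kappa_{\mu_j}(|\Om|)$ are at least $\sigma$ at all poses. Then the iteration converges almost globally.
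\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{theorem}[Convergence of Fisher Scoring]\label{thm:conv}
If $\|\mf L\|\le\rho$ and $0<\alpha<\alpha_*(q,\rho)$, then (\ref{eq:iter}) converges almost globally.
\end{theorem}
\begin{proof}
Since (\ref{eq:threshold}) is strict, the sufficiency argument for Theorem~\ref{thm:threshold} shows that $\kappa_\mu(\varphi)>0$ when $|\mu|\le\rho$ and $\mu^2+\varphi^2\le\rho^2(1+\Lambda_{q-1}^2)$. It also shows that $\kappa_1(\varphi)>0$ when $|\varphi|\le\rho\Lambda_q$. These sets are compact, so Lemmas~\ref{lem:size} and \ref{lem:conv} apply.
\end{proof}

\subsection{The Best Possible Update}
A \textit{retraction} is a $C^1$ map $\mathcal R:\mathfrak{se}(d)\to SE(d)$ with $\mathcal R(X)=\mf I+X+o(\|X\|)$. Any retraction can replace $\exp$ in (\ref{eq:iter}). The next result shows how much can be gained in this way.

\begin{theorem}[Optimality of the Cayley Update]\label{thm:cayley}
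Fix any dimension, any landmark set, and $\rho>0$. Let $\bar\alpha\coloneqq2/\max(1,\rho)$.
\begin{enumerate}
\item For all data with $\|\mf L\|\le\rho$, the Cayley update ascends if $\alpha\le\bar\alpha$, and converges almost globally if $\alpha<\bar\alpha$.
\item If $\alpha>\bar\alpha$ and $\mf x_i=\rho\mf a_i$, then for every retraction the iteration fails to ascend, and the MLE $(\mf I,\mf 0)$ is a linearly unstable fixed point.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\psi=2\arctan(\alpha\varphi/2)$,
\begin{align*}
\kappa_\mu(\varphi)=\frac{\alpha(1-\alpha\mu/2)}{1+\alpha^2\varphi^2/4},
\end{align*}
whose sign does not depend on $\varphi$. Part 1 follows from Lemmas~\ref{lem:gain}, \ref{lem:size}, and \ref{lem:conv}.

For part 2, let $g=\exp(t(\mf Y,\mf v))$ with $(\mf Y,\mf v)\in\mathfrak m$. By (\ref{eq:normal}), $(\Om,\mf c)=t(\rho\mf Y,\mf v)+o(t)$. To first order, the iteration therefore multiplies $\mf Y$ by $1-\alpha\rho$ and $\mf v$ by $1-\alpha$. One of these factors is less than $-1$. Moreover,
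\begin{align*}
\ell(g)=\ell(\mf I,\mf 0)-\tfrac{t^2}{2}\big(\rho\tr(\mf Y\mf M\mf Y^\top)+N\|\mf v\|^2\big)+o(t^2).
\end{align*}
Hence $\ell(g^+)<\ell(g)$ for small $t\neq0$ in the corresponding direction.
\end{proof}

In particular, the Cayley update needs no step-size in any dimension, provided that the stretch is less than $2$.

\section{Applications}\label{sec:app}
\subsubsection*{\textbf{Example 1.} Unit-Step Scoring on $SE(3)$}
Let $d=3$ and $\alpha=1$. For landmarks that are not collinear, $q=2$ and
\begin{align*}
\alpha_*(2,\rho)=\min\{\pi/(2\rho),\ \tau(\sqrt2\rho)\}.
\end{align*}
Since $\pi/\sqrt2<\Lambda_8$ and $\tau(\Lambda_8)>1$, the exact condition for ascent is $\rho\le\pi/2$. For collinear landmarks, $q=1$ and the exact condition is $\rho\le2$. When the stretch is strictly below these values, the algorithm of \cite{khan} converges almost globally.

This condition can be checked from the data, and it holds with high probability for large $m$. Indeed, let $\mf R$ be the true rotation. On $W$, we have $\mf L=\mf R^\top+m^{-1/2}\mf G\mf M^{-1/2}$, where $\mf G$ is a $d\times r$ standard Gaussian matrix. Let $\lambda$ be the smallest positive eigenvalue of $\mf M$. The Gaussian norm bound \cite[Thm.~II.13]{davidson} gives, for $t>0$,
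\begin{align*}
\Pr\left[\|\mf L\|>1+\frac{\sqrt d+\sqrt r+t}{\sqrt{m\lambda}}\right]\le e^{-t^2/2}.
\end{align*}
This accounts for the behavior seen in the simulations of \cite{khan}.

\subsubsection*{\textbf{Example 2.} Mean-Square Error with Two Landmarks}
The experiment in \cite{khan} uses two landmarks and compares the variance of the computed estimate with the Cram\'er--Rao bound. The guarantee of Example 1 cannot be upgraded to convergence in mean square.

\begin{proposition}\label{prop:two}
Fix two distinct landmarks in $\mathbb R^d$, a true pose, $m\ge1$, $\alpha>0$, and a deterministic initial pose. Then the iterates of (\ref{eq:iter}) satisfy
\begin{align*}
\liminf_{k\to\infty}\big(\mathbb E\|\mf p_k\|^2\big)^{1/k}\ge1+4\alpha^2/\pi^2 .
\end{align*}
\end{proposition}
\begin{proof}
Let the landmarks be $\pm a\mf b$ with $\|\mf b\|=1$, and put $\mf y=\mf R(\mf x_1-\mf x_2)/(2a)$. Then $\mf Q=\mf y\mf b^\top$ and $\Om=\mf y\mf b^\top-\mf b\mf y^\top$. The iteration keeps $\mf y$ in the plane spanned by $\mf b$ and its initial value. With $s=\alpha\|\mf y\|$, the angle $\theta$ from $\mf b$ to $\mf y$ obeys
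\begin{align*}
\theta^+=\theta-s\sin\theta .
\end{align*}
Choose $s_*\in(\pi,\sqrt{\pi^2+2})$ and $\theta_*\in(0,\pi)$ with $s_*\sin\theta_*=\pi$. Then $\{\theta_*,\theta_*-\pi\}$ is a cycle. It is attracting, because its multiplier is $1-s_*^2\cos^2\theta_*=1+\pi^2-s_*^2\in(-1,1)$.

Fix $1<\gamma<\sqrt{1+4\alpha^2/\pi^2}$. If $(s,\theta_0)$ is close enough to $(s_*,\theta_*)$, then $\|\Om\|=|s\sin\theta|/\alpha$ stays as close to $\pi/\alpha$ as we wish at all iterations. The component of $\mf c$ in the above plane then grows in norm by at least $\gamma$ per iteration, by (\ref{eq:gainc}).

The initial values of $(\mf y,\mf c)$ are an invertible affine function of $(\mf x_1,\mf x_2)$, which has a positive density. So there is a bounded event of positive probability on which $\|\mf c_k\|\ge\gamma^k$ for all $k$. The result follows from $\|\mf p_k\|\ge\|\mf c_k\|-\|\bar{\mf x}\|$.
\end{proof}

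The quantity $\|\mf p_k\|$ is invariant under $H$, so this divergence takes place on $H\backslash SE(d)$. For $\alpha=1$, the event used in the proof has exponentially small probability in $m$, and a simulation will rarely encounter it. The proposition concerns the iterates, not the MLE itself.

\section{Conclusion}\label{sec:concl}
For landmark-based pose estimation, generalized Fisher scoring needs no step-size in three dimensions when the stretch of the data is less than $\pi/2$. The ascent property behind this guarantee fails from dimension ten onward, even without noise. No constant step-size restores it in all dimensions, whereas the Cayley update restores it for the largest possible range of step-sizes.

The threshold (\ref{eq:threshold}) is exact for ascent, but we have only shown it to be sufficient for convergence. The examples of Section~\ref{sec:limits} use strongly anisotropic landmark sets, and the dimension in Theorem~\ref{thm:growth} depends on $K$. We do not know whether, in some fixed dimension, unit-step scoring with noise-free data fails to converge from a set of initial poses of positive measure.

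\appendices
\section{Proof of Theorem \ref{thm:growth}}\label{app:growth}
We show that the scoring steps can act on one plane by an arbitrary prescribed sequence of rotations, up to a small error. We first prove a scalar version of this statement, and then transfer it to matrices. The transfer uses the classical correspondence between triangular truncation and the Hilbert transform. The scalar argument was suggested by the method of attached analytic discs \cite{tumanov}, although it uses no result of that theory.

\subsection{A Scalar Recursion}
For $f\in L^2(\mathbb R)$, let $f_-$ be its negative-frequency part, and put $\mathcal Pf\coloneqq2\im f_-$. The operator $\mathcal P$ is bounded and real-linear, and it commutes with translations and positive dilations. The function $f-\ii\mathcal Pf$ has only positive frequencies. A \textit{trajectory} is a tuple $\theta=(\theta_0,\dots,\theta_K)$ of real $L^2$ functions satisfying
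\begin{align}
\theta_{k+1}=\theta_k-\alpha\varphi_k,\qquad\varphi_k\coloneqq\mathcal P(e^{\ii\theta_k}-1).\label{eq:scalar}
\end{align}

We use two standard facts about smooth vector fields on $\mathbb R^n$.
\begin{itemize}
\item (Nagumo \cite{nagumo}.) A closed set $S$ is forward invariant under $V$ if $\liminf_{\epsilon\downarrow0}\epsilon^{-1}\operatorname{dist}(x+\epsilon V(x),S)=0$ for all $x\in S$. We call such vectors $V(x)$ \textit{tangent} to $S$. At each point they form a closed cone.
\item (Chow \cite{chow}.) If some vector fields and their iterated brackets span $\mathbb R^n$ at every point, then any two points are joined by a finite concatenation of their forward and backward flows.
\end{itemize}

\begin{lemma}[Every Sequence of Angles Occurs]\label{lem:reach}
For every $\vartheta\in\mathbb R^{K+1}$ and $\eta>0$, some trajectory satisfies $\|\theta(t)-\vartheta\|<\eta$ on a set of positive measure.
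\end{lemma}
\begin{proof}
Let $S$ be the set of $\vartheta$ for which this holds for all $\eta>0$. It is closed and contains $0$. Every trajectory takes values in $S$ almost everywhere, and the values of trajectories at their Lebesgue points are dense in $S$. Write
\begin{align*}
\zeta_k=e^{\ii\vartheta_k},\qquad P_k(\vartheta)=\prod_{l<k}(1-\alpha\zeta_l).
\end{align*}

\textit{Step 1: Perturbations at a small scale.} Given $\vartheta\in S$ and a real $b_0\in L^2$, define
\begin{align}
b_{k+1}=b_k-\alpha\mathcal P\big(\zeta_k(e^{\ii b_k}-1)\big).\label{eq:bubble}
\end{align}
We claim that $\vartheta+b(t)\in S$ for almost every $t$. Since $b$ depends continuously on $\vartheta$ in $L^2$, we may assume that $\vartheta=\theta(t_0)$ at a Lebesgue point $t_0$ of a trajectory $\theta$.

Let $\theta^h$ be the trajectory that starts from $\theta_0(t)+b_0((t-t_0)/h)$, and put $b^h(t)=(\theta^h-\theta)(t_0+ht)$. Then $b^h_0=b_0$, and $b^h$ satisfies (\ref{eq:bubble}) with $\zeta_k$ replaced by $e^{\ii\theta_k(t_0+ht)}$. As $h\downarrow0$, these unimodular factors tend to $\zeta_k$ locally in measure. Induction on $k$ and dominated convergence give $b^h\to b$ in $L^2$. Along a sequence $h\downarrow0$, the points $\theta^h(t_0+ht)\in S$ therefore tend to $\vartheta+b(t)$ for almost every $t$. This proves the claim.

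\textit{Step 2: Tangent vectors.} Fix $z\in\mathbb C$ and let $u(t)=z/(1+\ii t)$, which has only negative frequencies. For $\zeta,P\in\mathbb C$, we have $\mathcal P(\ii\zeta\re(Pu))=\re(\zeta Pu)$. Take $b_0=\epsilon\re u$ in (\ref{eq:bubble}). By induction, $b_k/\epsilon\to\re(P_ku)$ in $L^2$ as $\epsilon\downarrow0$.

By Step 1, the vector $(\re(P_ku(t)))_k$ is tangent to $S$ at $\vartheta$ for almost every $t$. Letting $t\to0$ shows that $(\re(zP_k))_k$ is tangent as well. By Nagumo's theorem, $S$ is invariant under the forward and backward flows of the real and imaginary parts of
\begin{align*}
Z\coloneqq\sum_{k=0}^KP_k(\vartheta)\frac{\partial}{\partial\vartheta_k}.
\end{align*}

\textit{Step 3: Brackets.} For $0\le k<K$, put $w_k=\alpha\zeta_k+\ii(\vartheta_{k+1}-\vartheta_k)$. Direct calculation gives $Zw_k=0$ and $\bar Zw_k=\ii\alpha f_k(\zeta)$, where
\begin{align*}
f_k(\zeta)\coloneqq(\zeta_k-\zeta_k^{-1})\prod_{l<k}(1-\alpha\zeta_l^{-1}).
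\end{align*}
Consequently, $(\ad_Z^n\bar Z)w_k=\ii\alpha Z^nf_k$ for all $n\ge0$.

The differentials $d\vartheta_0,dw_0,\dots,dw_{K-1}$ form a basis of the complex cotangent space. Suppose that $a\,d\vartheta_0+\sum_kc_k\,dw_k$ annihilates $Z$ and all the fields $\ad_Z^n\bar Z$ at a point $\vartheta$. Applying it to $Z$ gives $a=0$. Hence $\sum_kc_kZ^nf_k=0$ at $\vartheta$ for every $n$.

Define entire functions by $y_0(z)=z$ and $y_{k+1}=C_ky_ke^{-\alpha y_k}$, choosing the constants $C_k\ne0$ so that $y_k(\zeta_0)=\zeta_k$ for all $k$. Each $y_k$ has a simple zero at $0$ and no other zero. By induction,
\begin{align*}
zy_k'=y_k\prod_{l<k}(1-\alpha y_l).
\end{align*}
Since $Z\zeta_k=\ii\zeta_kP_k$, the substitution $\zeta\mapsto y(z)$ turns the action of $Z$ on Laurent polynomials into $\ii z\,d/dz$. Thus $\sum_kc_kf_k(y(z))$ vanishes to infinite order at $z=\zeta_0$, and so it vanishes on $\mathbb C\setminus\{0\}$. But $f_k(y(z))$ has a pole of order exactly $k+1$ at $0$, so every $c_k$ is zero.

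The brackets therefore span the tangent space everywhere, and Chow's theorem gives $S=\mathbb R^{K+1}$.
\end{proof}

\subsection{Transfer to Matrices}
\begin{lemma}\label{lem:transfer}
Let $\varphi_0^*,\dots,\varphi_{K-1}^*\in\mathbb R$ and $\eta>0$. There are $n$, a unitary $n\times n$ matrix $\mf Q_0$, and a unit vector $\mf u\in\mathbb C^n$ such that the iteration
\begin{align}
\mf Q_{k+1}=e^{-\alpha\Om_k}\mf Q_k,\qquad\Om_k=\T(\mf Q_k),\label{eq:limit}
\end{align}
satisfies $\|\Om_k\mf u-\ii\varphi_k^*\mf u\|<\eta$ for all $0\le k<K$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:reach} with $\vartheta_k=-\alpha\sum_{l<k}\varphi_l^*$. This gives a trajectory and a bounded set $E$ of positive measure on which $|\varphi_k-\varphi_k^*|<\eta/2$ for all $k<K$.

Let $n$ be even and $\delta=n^{-1/2}$. For $-n/2\le s<n/2$, put $I_s=[s\delta,(s+1)\delta)$ and $\mf u_s=n^{-1/2}(e^{2\pi\ii sj/n})_{j=0}^{n-1}$. For $f\in L^2$, let $f_s$ be its mean over $I_s$, and define
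\begin{align*}
\mathcal Cf\coloneqq\sum_sf_s\mf u_s\mf u_s^*,\qquad\|\mf A\|_n\coloneqq\delta^{1/2}\|\mf A\|_F .
\end{align*}
Then $\|\mathcal Cf\|_n$ is the $L^2$ norm of the step function equal to $f_s$ on $I_s$ and to $0$ elsewhere. This norm is at most $\|f\|_{L^2}$, and the step function tends to $f$ in $L^2$ as $n\to\infty$. It follows that
\begin{align}
\|e^{\ii\mathcal C\theta_k}-\mf I-\mathcal C(e^{\ii\theta_k}-1)\|_n\to0.\label{eq:approx1}
\end{align}
We claim that, for every $f\in L^2$,
\begin{align}
\|\T(\mathcal Cf)-\ii\,\mathcal C\mathcal Pf\|_n\to0.\label{eq:approx2}
\end{align}
The map $\T$ is real-linear and fixes skew-Hermitian matrices. So it suffices to show that $\|\T(\mathcal Cv)\|_n\to0$ when $v$ has only positive frequencies. Since $\|\T(\mf A)\|_n\le\sqrt2\|\mf A\|_n$, we may assume by density that $\hat v(\xi)=\int v(t)e^{-2\pi\ii t\xi}dt$ is smooth and compactly supported in $(0,\infty)$.

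Then $v$ is a Schwartz function, so replacing each $v_s$ by $\sum_{\nu\in\mathbb Z}v(s\delta+\nu/\delta)$ changes $\mathcal Cv$ by $o(1)$ in $\|\cdot\|_n$. By Poisson summation, the resulting matrix is
\begin{align*}
\delta\sum_\nu\hat v(\nu\delta)\,\bm\Gamma^\nu,\qquad(\bm\Gamma\mf x)_j\coloneqq x_{j+1\bmod n}.
\end{align*}
Only indices $1\le\nu=O(1/\delta)$ occur, and for large $n$ each such $\bm\Gamma^\nu$ has $\nu$ nonzero entries below the diagonal and none on it. The sum thus has $O(\delta^{-2})$ nonzero entries below the diagonal, each of size $O(\delta)$. Its image under $\T$ has $\|\cdot\|_n$ norm $O(\delta^{1/2})$, which proves (\ref{eq:approx2}).

Now start (\ref{eq:limit}) at $\mf Q_0=e^{\ii\mathcal C\theta_0}$. The matrices $\mathcal Cf$ commute, so $e^{\ii\mathcal C\theta_{k+1}}=e^{-\ii\alpha\mathcal C\varphi_k}e^{\ii\mathcal C\theta_k}$. Also, $\T(\mf I)=\mf 0$, and $\|e^{\mf A}-e^{\mf B}\|_n\le\|\mf A-\mf B\|_n$ for skew-Hermitian $\mf A,\mf B$. Using (\ref{eq:approx1}) and (\ref{eq:approx2}), induction on $k$ gives
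\begin{align*}
\|\mf Q_k-e^{\ii\mathcal C\theta_k}\|_n\to0,\qquad\|\Om_k-\ii\,\mathcal C\varphi_k\|_n\to0 .
\end{align*}
Let $s(t)$ be the index with $t\in I_{s(t)}$. Expanding the last norm in the basis $\{\mf u_s\}$ shows that $t\mapsto\|(\Om_k-\ii\varphi_k(t))\mf u_{s(t)}\|$ tends to $0$ in $L^2(E)$. For large $n$, there is therefore a $t\in E$ at which all $K$ of these functions are less than $\eta/2$. Take $\mf u=\mf u_{s(t)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
Here $\mf x_i=\mf a_i$, so $\mf c=\mf p$. Part 1 follows from (\ref{eq:gainc}).

For part 2, let $\varphi^*$ attain $\gamma_\alpha$, and apply Lemma~\ref{lem:transfer} with every $\varphi_k^*=\varphi^*$. Identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that unitary matrices become rotations. Choose landmarks whose matrix $\mf M$ is the complex-linear map $\diag(1,\epsilon,\dots,\epsilon^{n-1})$. Then $\mf L=\mf I$ and $\mf Q=\mf R$.

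For unitary $\mf Q$, the solution of (\ref{eq:normal}) is complex-linear. It is given by (\ref{eq:entries}) with $Q_{lj}$ conjugated, and it tends to $\T(\mf Q)$ uniformly as $\epsilon\to0$. Start (\ref{eq:iter}) at $\mf R_0=\mf Q_0$. For small $\epsilon$, its first $K$ steps also satisfy $\|\Om_k\mf u-\ii\varphi^*\mf u\|<\eta$.

The positions obey $\mf p_{k+1}=\mf D(\Om_k)\mf p_k$, where
\begin{align*}
\mf D(\Om)=e^{-\alpha\Om}-\int_0^\alpha e^{-t\Om}\,dt,\qquad\|\mf D(\Om)\|\le\gamma_\alpha .
\end{align*}
The scalar $D_*=\mf D(\ii\varphi^*)$ has modulus $\gamma_\alpha$. Since $\|e^{-t\Om_k}\mf u-e^{-\ii t\varphi^*}\mf u\|\le t\eta$, we have $\|\mf D(\Om_k)\mf u-D_*\mf u\|\le(\alpha+\alpha^2/2)\eta$. For $\mf p_0=\mf u$, it follows that
\begin{align*}
\|\mf p_k-D_*^k\mf u\|\le k\gamma_\alpha^{k-1}(\alpha+\alpha^2/2)\eta\qquad(k\le K).
\end{align*}
If $\eta$ was chosen small enough in terms of $\alpha$, $\gamma$, and $K$, then $\|\mf p_{k+1}\|>\gamma\|\mf p_k\|>0$ for all $k<K$.

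Scaling $\mf p_0$ scales every $\mf p_k$ and leaves the rotations unchanged. Moreover, $0\le|\ell(g_k)|-\frac N2\|\mf p_k\|^2\le2\tr\mf M$. The inequalities for $\ell$ therefore hold when $\mf p_0$ is a large multiple of $\mf u$. All the inequalities are strict, so they persist on an open set of initial poses.
\end{proof}

\section{Proof of Lemma \ref{lem:conv}}\label{app:conv}
The argument combines the \L ojasiewicz method \cite{ama} with the avoidance of unstable fixed points, as in \cite{lee}. We give the details because our iteration need not be invertible.

\textit{Convergence.} By (\ref{eq:gainc}), $\mf c_k\to\mf 0$. The rotations evolve on their own, by a real-analytic map $\Phi$ of $SO(d)$. For skew-symmetric $\mf Y$, (\ref{eq:normal}) shows that the derivative of $J$ along $e^{t\mf Y}\mf R$ is $\tr(\mf Y\Om\mf M)$. Hence $\|\grad J\|$, $\|\Om\|_F$, and $\tr(\Om\mf M\Om^\top)^{1/2}$ are comparable. By (\ref{eq:gainR}),
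\begin{align*}
J(\mf R_{k+1})-J(\mf R_k)\ge\sigma\tr(\Om_k\mf M\Om_k^\top).
\end{align*}
Let $J_\infty=\lim J(\mf R_k)$ and $\Delta_k=J_\infty-J(\mf R_k)$. If some $\Delta_k$ is zero, the rotations are stationary from then on. Otherwise, we use the \L ojasiewicz inequality. As $J$ is analytic on a compact manifold, there are $\nu\in(0,1)$ and $C$ such that $|J-J_\infty|^\nu\le C\|\grad J\|$ wherever $|J-J_\infty|$ is small. For large $k$ and some $\sigma'>0$,
\begin{align*}
\Delta_k^{1-\nu}-\Delta_{k+1}^{1-\nu}\ge(1-\nu)\Delta_k^{-\nu}(\Delta_k-\Delta_{k+1})\ge\sigma'\|\Om_k\|_F .
\end{align*}
Thus $\sum_k\|\Om_k\|_F<\infty$. Since $\|\mf R_{k+1}-\mf R_k\|_F\le\alpha\|\Om_k\|_F$, the rotations converge to a critical point of $J$, and $\mf p_k=\mf c_k-\mf R_k\bar{\mf x}$ converges too. By (\ref{eq:split}), the limit is an MLE if its rotation maximizes $J$.

\textit{Critical points.} At a critical point $\mf R$, we have $\Om=\mf 0$, and $\mf T=\mf Q\mf M$ is symmetric with range in $W$. In the coordinates $e^{\mf Y}\mf R$, the derivative of $\Phi$ is $\mathrm{id}-\alpha\mathcal A$, where $\mathcal A\mf Y\in\mathfrak m_0$ is determined by
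\begin{align*}
\tr\big((\mathcal A\mf Y)\mf M\mf Z^\top\big)=\tr(\mf Y\mf T\mf Z^\top)\quad\text{for all }\mf Z\in\mathfrak m_0.
\end{align*}
The symmetric form $\tr(\mf Y\mf T\mf Z^\top)$ vanishes when either argument lies in the Lie algebra $\mathfrak h$ of $H$. So $\mathcal A$ vanishes on $\mathfrak h$ and is self-adjoint on $\mathfrak m_0$ for the Fisher inner product. In particular, it is diagonalizable over $\mathbb R$.

Suppose that $\tr(\mf Y\mf T\mf Y^\top)\ge0$ for all skew-symmetric $\mf Y$. Then $\tr(\bm\Pi\mf T)\ge0$ for every orthogonal projector $\bm\Pi$ of rank two. For $\mf O\in SO(d)$, the symmetric part of $\mf I-\mf O$ is a nonnegative combination of such projectors. Hence $J(\mf R)-J(\mf O\mf R)=\tr((\mf I-\mf O)\mf T)\ge0$, and $\mf R$ is a global maximizer. At every other critical point, $\mathcal A$ therefore has a negative eigenvalue, and $D\Phi$ has an eigenvalue greater than $1$.

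At a global minimizer of $J$, all eigenvalues of $\mathcal A$ are nonpositive, so $D\Phi$ is invertible there. By analyticity and connectedness, $D\Phi$ is invertible almost everywhere. Consequently, preimages of null sets under $\Phi$ are null.

\textit{The exceptional set.} At a critical point that is not a maximizer, choose coordinates in which $D\Phi$ is diagonal. Split vectors as $(x_u,x_s)$, according to whether the eigenvalue has modulus greater than $1$ or not. Let $\lambda>1$ be the least modulus in the first group. On a small closed ball $U$ about the point, $\Phi$ differs from its linearization by a map with Lipschitz constant $\epsilon<(\lambda-1)/4$.

If the difference $x$ of two points of $U$ satisfies $\|x_s\|\le\|x_u\|$, then the difference $x'$ of their images satisfies
\begin{align*}
\|x'_u\|\ge(\lambda-2\epsilon)\|x_u\|\ge(1+2\epsilon)\|x_u\|\ge\|x'_s\|.
\end{align*}
So two distinct points with the same $s$-coordinate cannot both have their whole forward orbits in $U$. By Fubini's theorem, the closed set of points whose orbits stay in $U$ is null.

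The interiors of countably many such balls cover the critical points that are not maximizers. An orbit converging to one of these points eventually stays in one of the balls. Its initial rotation thus lies in a countable union of iterated preimages of null sets, which is null. \hfill$\square$

\end{document}
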